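# A Newton interior-point method with a fixed Hestenes penalty: bounds below the product of outer and inner iterations for convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the work of Newton interior-point methods whose linear systems are treated by Hestenes' scheme with a fixed penalty parameter $\chi$.

The problem is to minimize a convex quadratic function, plus a penalty of weight $\kappa\chi$ ($\kappa\ge2$) on linear equations, over a bounded convex set. The set has a $\nu$-self-concordant barrier with known minimizer, and the arithmetic is exact. Path following with preconditioned conjugate gradients uses about $\sqrt{\nu\kappa}$ linear solves.

We show that this product can be avoided. With logarithmic factors omitted, a method making one Hestenes iteration per Newton step needs $O(\sqrt\nu+\kappa)$ steps. An accelerated method needs $O(\sqrt\nu+(\nu\kappa)^{1/3}+\sqrt\kappa)$ solves, and the last term is necessary in a Krylov-type model.

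The bounds apply to equality constrained problems having a Lagrange multiplier, with no rank or strict feasibility condition. The accelerated bound also holds when the Hessian of the objective is replaced by a fixed preconditioner of quality $\kappa$.

## 1. Introduction

We study the cost of solving
$$\min f(x),\qquad r(x)\equiv B^Tx-b=0,\qquad x\in\overline\Omega, \tag{1}$$
when the only matrices that may be factorized have the form
$$K=Q+\mu\nabla^2F(x)+\chi BB^T. \tag{2}$$
Here $f$ is a convex quadratic function with Hessian $Q$, $F$ is a barrier for the bounded convex set $\Omega$, $\mu>0$ is the barrier parameter, and $\chi>0$ is fixed. Discretized linear-quadratic elliptic control problems with bounds on all variables are of this form.

Bonettini, Galligani and Ruggiero [1] solve the indefinite systems of an interior-point method by the multipliers' scheme of Hestenes [10], so that only Cholesky factorizations are needed. Related solvers are given in [6] and [17]. A large $\chi$ speeds up the inner iteration but damages the conditioning, and the code in [1] keeps $\chi\le10^8$. The authors observe that one or two inner iterations per Newton step usually suffice. Their convergence theorem assumes that a residual test is met at every step, and it gives no bound on the inner work.

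The same matrices occur in dual regularized interior-point methods [5]. Pougkakiotis and Gondzio [16] prove an $O(n^4\log(1/\varepsilon))$ iteration bound for a method in which the regularization, here $1/\chi$, tends to zero. Cipolla and Gondzio [4] keep the regularization fixed and run an interior-point method inside each proximal iteration.

To measure the effect of a fixed $\chi$, let $T=\kappa\chi$ be the penalty that one would like to use, and consider
$$\min_{x\in\overline\Omega}P(x),\qquad P(x)=f(x)+\tfrac T2\|r(x)\|^2. \tag{3}$$
If (1) has a multiplier of norm at most $R$, then $T=R^2/\varepsilon$ suffices for accuracy $\varepsilon$. Under a growth condition, $T$ can be chosen independently of $\varepsilon$ (Section 5).

A short-step method for (3) takes about $\sqrt\nu$ steps per digit, where $\nu$ is the parameter of the barrier, and constant relative accuracy in each step is enough [7, 15]. Conjugate gradients preconditioned by (2) reach this accuracy in $O(\sqrt\kappa)$ iterations. The product of these counts is the best earlier bound for this setting known to us. The table compares it with our results, with logarithmic factors omitted.

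| Method | Factorizations | Solves |
|---|---|---|
| Path following with conjugate gradients | $\sqrt\nu$ | $\sqrt{\nu\kappa}$ |
| Theorem 1 | $\sqrt\nu+\kappa$ | $\sqrt\nu+\kappa$ |
| Theorem 2(a) | as many as solves | $\sqrt\nu+(\nu\kappa)^{1/3}+\sqrt\kappa$ |
| Theorem 2(b) | $\sqrt\nu$ | $\sqrt\nu+\nu^{1/4}\sqrt\kappa$ |

Thus the penalty can be reduced by a factor $\sqrt\nu$ without changing the order of the interior-point iteration count. For $\kappa=\nu$, the number of solves falls from $\nu$ to $\nu^{2/3}$.

The underlying observation is that a multiplier update which is expensive for Newton's method also removes a comparable part of the residual. The Newton work can therefore be charged to a single potential, across all the subproblems.

Several ingredients are classical. Hestenes' scheme is a proximal point method [18], whose residuals decrease [2]. We shrink the multiplier as in Halpern's iteration [9]. Our inner recursion is a Bregman primal–dual form of acceleration [3, 8, 12]. Gradient sliding [11] separates two oracle counts in a fixed norm, whereas the norm here changes with the iterate. The new parts are the estimates of the total Newton work in Theorem 1 and Propositions 3 and 4, and their combination.

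Our setting is narrower than that of [1]: the problem is convex, the Hessian is that of the primal barrier, and $\mu$ follows a prescribed schedule. Rounding errors are not analysed.

Section 2 describes the basic method, and Section 3 proves its convergence rate. Section 4 gives the accelerated method. Section 5 treats problem (1), general preconditioners and the lower bound. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|h\|_M^2=h^TMh$, and the constants in $O(\cdot)$ are absolute.

## 2. A Newton interior-point method with one Hestenes iteration per step

We assume the following conditions.

- **C1** $\Omega\subset\mathbb R^n$ is open, bounded and convex, and $F$ is a $\nu$-self-concordant barrier for it, with $\nu\ge1$.
- **C2** The minimizer $x_0$ of $F$ is known. For a box with the logarithmic barrier, it is the midpoint.
- **C3** $Q\succeq0$ and $\kappa=T/\chi\ge2$.

The matrix $B$ is arbitrary. Let $P^*$ be the optimal value of (3). A point $x\in\Omega$ is an *$\varepsilon$-minimizer* if $P(x)-P^*\le\varepsilon$. Set
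$$V=\|\nabla P(x_0)\|_{\nabla^2F(x_0)^{-1}},\qquad \ell=\log(\nu\kappa),\qquad L=\log\big(\nu\kappa(1+V/\varepsilon)\big).$$
We suppose $V>0$, since otherwise $x_0$ is optimal.

We use the following facts from [15, Sections 4.1–4.2]. Let $\varphi$ be the sum of $F$ and a convex quadratic function, and let $\hat x$ be its minimizer. Define
$$\delta=\|\nabla\varphi(x)\|_{\nabla^2\varphi(x)^{-1}},\qquad t=\|y-x\|_{\nabla^2\varphi(x)}.$$
The number $\delta$ is the *Newton decrement* at $x$. Put $\omega(t)=t-\log(1+t)$ and $\omega_*(t)=-t-\log(1-t)$.

- **F1** For $x,y\in\Omega$,
$$\varphi(y)-\varphi(x)-\nabla\varphi(x)^T(y-x)\ge\omega(t),\qquad (\nabla\varphi(y)-\nabla\varphi(x))^T(y-x)\ge\frac{t^2}{1+t}.$$
If $x\in\Omega$ and $t<1$, then $y\in\Omega$ and the first left-hand side is at most $\omega_*(t)$.
- **F2** We have $\varphi(x)-\varphi(\hat x)\ge\omega(\delta)$. If $\delta<1$, then $\varphi(x)-\varphi(\hat x)\le\omega_*(\delta)$ and $\|x-\hat x\|_{\nabla^2\varphi(x)}\le\delta/(1-\delta)$. In that case a full Newton step gives a decrement of at most $\delta^2/(1-\delta)^2$.
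- **F3** We have $(\nabla F(x)^Th)^2\le\nu\|h\|^2_{\nabla^2F(x)}$ for all $h$, and $\nabla F(x)^T(y-x)\le\nu$ for $y\in\overline\Omega$.

We also use $\omega(t)\ge t^2/3$ and $\omega_*(t)\le t^2$ for $0\le t\le1/2$, and $t\le1+2\omega(t)$ for $t\ge0$.

With $A=Q+\mu\nabla^2F(x)$, the Newton system for the barrier version of (1) is
$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}\Delta\\ \lambda\end{pmatrix}=-\begin{pmatrix}\nabla f(x)+\mu\nabla F(x)\\ r(x)\end{pmatrix}.$$
For linear inequalities with slacks $s_i$, this is the condensed system of [1] with inequality multipliers $\mu/s_i$. One Hestenes iteration, started from a multiplier $c$, computes
$$K\Delta=-\big(\nabla f(x)+\mu\nabla F(x)+B(c+\chi r(x))\big),\qquad \lambda=c+\chi r(x+\Delta). \tag{4}$$
The vector $\Delta$ is the Newton step, with $Y=\chi$, for
$$G(x;c,\mu,Y)=f(x)+\mu F(x)+c^Tr(x)+\tfrac Y2\|r(x)\|^2.$$
By the decrement of $G$ we always mean that of $G/\mu$.

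The method uses the parameters
$$\tau=1/\kappa,\qquad \theta=\min\{\tau/2,\ 1/(50\sqrt\nu)\}.$$
It starts from $x_0$, $c_0=(T-\chi)r(x_0)$ and $\mu_0=49V$. Iteration $k$ consists of three steps.

1. Set $\mu_{k+1}=\mu_k/(1+\theta)$ and factorize (2) at $(x_k,\mu_{k+1})$.
2. Set $v_k=(1-\tau)(c_k+\chi r(x_k))-c_k$. Let $\Delta(\alpha)$ solve (4) with $c=c_k+\alpha v_k$. Let $\alpha_k$ be the largest $\alpha\in[0,1]$ such that
$$\rho(\alpha)\equiv\|\Delta(\alpha)\|_K/\sqrt{\mu_{k+1}}\le1/8.$$
3. Set $c_{k+1}=c_k+\alpha_kv_k$ and $x_{k+1}=x_k+\Delta(\alpha_k)$.

Since $\Delta(\alpha)$ is affine in $\alpha$, step 2 needs at most two right-hand sides. When $\alpha_k=1$, the new multiplier is that of Hestenes multiplied by $1-\tau$. No inner accuracy test is made.

## 3. Analysis of the convergence

The first result converts a small multiplier update into an error bound for (3). We state it for a general penalty $Y$.

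**Proposition 1.** *Let $0<\tau\le1$ and $Y=\tau T$. Suppose that the decrement of $G(\cdot\,;c,\mu,Y)$ at $x$ is at most $1/4$, and set*
$$v=(1-\tau)Yr(x)-\tau c,\qquad U=\frac{\|v\|^2}{Y\mu}. \tag{5}$$
*Then $P(x)-P^*\le(2\nu+\tfrac1{16}+U/\tau)\,\mu$.*

**Proof.** Let $h=\nabla^2G(x)^{-1}\nabla G(x)$, so that $\|h\|^2_{\nabla^2G(x)}\le\mu/16$. Put $g=\nabla F(x)-\nabla^2F(x)h$.

The function $F(y)-g^Ty$ has decrement at most $1/4$ at $x$. By F2, its minimizer $x_g$ satisfies $\|x_g-x\|_{\nabla^2F(x)}\le1/3$. Since $\nabla F(x_g)=g$, F3 gives, for $y\in\overline\Omega$,
$$g^T(y-x)=g^T(y-x_g)+g^T(x_g-x)\le\nu+\tfrac13(\sqrt\nu+\tfrac14)\le2\nu.$$
Moreover,
$$\nabla P(x)=\nabla G(x)-\mu\nabla F(x)+Bv/\tau=-\mu g+(Q+YBB^T)h+Bv/\tau.$$
With $s=\|x-y\|_{Q+TBB^T}$, we obtain
$$P(x)-P(y)=\nabla P(x)^T(x-y)-\frac{s^2}2\le2\nu\mu+\Big(\frac{\sqrt\mu}4+\frac{\|v\|}{\tau\sqrt T}\Big)s-\frac{s^2}2.$$
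Maximizing over $s$ bounds the right-hand side by $2\nu\mu+\mu/16+\|v\|^2/(\tau Y)$. ∎

**Theorem 1.** *Under C1–C3, the method of Section 2 is well defined, and*
$$P(x_k)-P^*\le\theta^{-2}(1+\theta)^{-k}\mu_0.$$
*Hence it finds an $\varepsilon$-minimizer in $O((\sqrt\nu+\kappa)L)$ iterations.*

**Proof.** Let $G_k=G(\cdot\,;c_k,\mu_k,\chi)$, let $\delta_k$ be its decrement at $x_k$, and let $U_k=\|v_k\|^2/(\chi\mu_k)$. We prove by induction that
$$\delta_k\le\frac1{49},\qquad U_k\le\frac1{768\,\theta}. \tag{6}$$
This holds for $k=0$, because $v_0=0$ and $\nabla G_0(x_0)=\nabla P(x_0)$.

Assume (6). We omit the index $k$ and mark the index $k+1$ by $+$. The direction satisfies
$$K\Delta(\alpha)=-(w+\alpha Bv),\qquad w=\nabla G(x)-\theta\mu^+\nabla F(x).$$
Since $K\succeq\nabla^2G(x)/(1+\theta)$ and $K\succeq\mu^+\nabla^2F(x)$, F3 gives
$$\rho(0)=\|w\|_{K^{-1}}/\sqrt{\mu^+}\le(1+\theta)\delta+\theta\sqrt\nu\le1/24.$$
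Thus $\alpha=\alpha_k$ exists and is positive. The number $\rho=\rho(\alpha)\le1/8$ is the decrement of $G^+$ at $x$. By F1 and F2, $x^+\in\Omega$ and $\delta^+\le1/49$.

Put $d=\chi B^T\Delta$. Multiplying the Newton equation by $\Delta^T$, and using $K\succeq\chi BB^T$, we get
$$\frac{\alpha\,v^Td}{\chi\mu^+}\le\rho\Big(\frac1{24}-\rho\Big),\qquad \frac{\|d\|^2}{\chi\mu^+}\le\rho^2. \tag{7}$$
Also $v^+=(1-\alpha\tau)v+(1-\tau)d$. There are two cases.

(a) If $\alpha=1$, then (7) and $\theta\le\tau$ give
$$U^+\le(1-\tau)^2\Big((1+\theta)U+\frac\rho{12}-\rho^2\Big)\le(1-\tau)U+\frac1{576}.$$
Since $\tau\ge2\theta$, the bound (6) is preserved.

(b) If $\alpha<1$, then $\rho=1/8$, and (7) gives $v^Td/(\chi\mu^+)\le-1/96$. Using $1-\alpha\tau\ge1-\tau\ge1/2$,
$$U^+\le(1+\theta)U+(1-\tau)^2\Big(-\frac1{48}+\frac1{64}\Big)\le(1+\theta)U-\frac1{768}.$$
Again (6) is preserved.

Proposition 1 now gives
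$$P(x_k)-P^*\le\Big(2\nu+\frac1{16}+\frac1{768\,\theta\tau}\Big)\mu_k\le\theta^{-2}\mu_k.$$
Since $1/\theta=O(\sqrt\nu+\kappa)$, the iteration bound follows. ∎

## 4. Solution of the inner subproblem by an accelerated scheme

For large $\kappa$ we introduce an intermediate penalty $Y$ between $\chi$ and $T$. An outer loop updates the multiplier with penalty $Y$. An inner loop solves each resulting subproblem using only the matrices (2).

We need a standard estimate for inexact damped Newton steps; see [19] for a closely related one.

**Proposition 2.** *Let $\varphi$ be as in F1–F2, and let $0<\zeta\le1/2$. Suppose that $M(x)\preceq\nabla^2\varphi(x)\preceq mM(x)$ on $\Omega$. Starting from $x$, a point with decrement at most $\zeta$ is found in*
$$O\big(1+\varphi(x)-\min\varphi+\log(1/\zeta)\big)$$
*steps. Each step needs $O(\sqrt m)$ solves with one matrix $M(\cdot)$.*

**Proof.** Apply preconditioned conjugate gradients to the Newton system, starting from zero. After $O(\sqrt m)$ iterations, the iterate $h$ has relative error at most $1/10$ in the norm of $\nabla^2\varphi(x)$.

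Let $\rho=\|h\|_{\nabla^2\varphi(x)}$. Galerkin orthogonality gives $\nabla\varphi(x)^Th=-\rho^2$ and $0.9\,\delta\le\rho\le\delta$. Stop if $\rho\le0.9\,\zeta$, and otherwise move to $x+h/(1+\rho)$.

By F1, $\varphi$ decreases by at least $\omega(\rho)$. If $\delta>1/2$, this is at least $\omega(0.45)$. If $\delta\le1/2$, it is at least $\delta^2/4\ge(\varphi(x)-\min\varphi)/4$. By F2, the stopping test holds once $\varphi(x)-\min\varphi\le\omega(0.9\,\zeta)$. ∎

We now define the outer loop. Choose $\tau\in[1/\kappa,1/2]$ and set
$$Y=\tau T,\qquad \theta=\tau/2,\qquad \eta=\theta^2/8,\qquad c_0=(T-Y)r(x_0),\qquad \mu_0=V/\eta.$$
Write $G_i=G(\cdot\,;c_i,\mu_i,Y)$, and let $\hat x_i$ be its minimizer. Iteration $i$ has two steps.

1. Set $c_{i+1}=(1-\tau)(c_i+Yr(x_i))$ and $\mu_{i+1}=\mu_i/(1+\theta)$.
2. Find any $x_{i+1}$ at which the decrement of $G_{i+1}$ is at most $\eta$.

The difficulty of step 2 is measured by
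$$S_i=\nabla G_{i+1}(x_i)^T(x_i-\hat x_{i+1})/\mu_{i+1}.$$
By convexity, $S_i$ bounds the initial gap of $G_{i+1}/\mu_{i+1}$. The next result shows that its average is of order $\nu\theta^2$.

**Proposition 3.** *For all $i\ge0$ and $I\ge1$,*
$$P(x_i)-P^*\le4\nu\mu_i,\qquad S_i\le3\nu,\qquad \sum_{i<I}S_i\le12\nu\theta^2I.$$

**Proof.** Define $v_i$ and $U_i$ by (5), so that $c_{i+1}=c_i+v_i$. At the start, $U_0=0$ and the decrement of $G_0$ at $x_0$ is at most $\eta$.

Omit the index $i$ as before, and put $\Delta=\hat x^+-x$ and $d=YB^T\Delta$. Since $\nabla G^+(\hat x^+)=0$,
$$S=S'+\frac{\|d\|^2}{Y\mu^+},\qquad S'=\frac{\Delta^TQ\Delta}{\mu^+}+(\nabla F(\hat x^+)-\nabla F(x))^T\Delta\ge0.$$
On the other hand, $\nabla G^+(x)=\nabla G(x)+Bv-\theta\mu^+\nabla F(x)$. Hence, with $a=\nabla F(x)^T\Delta$,
$$S=-\frac{\nabla G(x)^T\Delta}{\mu^+}-\frac{v^Td}{Y\mu^+}+\theta a. \tag{8}$$

Let $t$ be the norm of $\Delta$ for the Hessian of $G^+/\mu^+$ at $x$. By F1, $t\le1+S$. The first term on the right of (8) is therefore at most $(1+\theta)\eta t\le2\eta(1+S)$.

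We next claim that
$$\theta a\le S'/4+\nu\theta^2.$$
This is clear if $a\le0$. If $a>0$, consider $\psi(s)=\nabla F(x+s\Delta)^T\Delta$. It is increasing, and F3 gives $\psi'\ge\psi^2/\nu\ge a^2/\nu$ on $[0,1]$. Thus $S'\ge a^2/\nu$, and the claim follows from $\theta a\le a^2/(4\nu)+\nu\theta^2$.

Solving (8) for $v^Td$ and expanding the square, we obtain
$$\frac{\|v+d\|^2}{Y\mu^+}\le(1+\theta)U-2S+4\eta(1+S)+\frac{S'}2+2\nu\theta^2+\frac{\|d\|^2}{Y\mu^+}\le(1+\theta)U-\frac S2+\frac52\nu\theta^2.$$

The computed point gives $v^+=(1-\tau)(v+d+d')$, where $d'=YB^T(x^+-\hat x^+)$. By F2, $\|d'\|^2\le2\eta^2Y\mu^+$. The inequality $\|p+q\|^2\le(1+\tau)\|p\|^2+(1+1/\tau)\|q\|^2$ then yields
$$U^+\le(1-\tau)\frac{\|v+d\|^2}{Y\mu^+}+\frac{2\eta^2}\tau.$$
Since $(1-\tau)(1+\theta)\le1-\theta$, $1-\tau\ge1/2$ and $2\eta^2/\tau\le\theta^2/2$, we conclude that
$$U^++S/4\le(1-\theta)U+3\nu\theta^2. \tag{9}$$

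By induction $U_i\le3\nu\theta$, and so $S_i\le12\nu\theta\le3\nu$. Summing (9) bounds $\sum S_i$. Proposition 1 gives the bound on $P(x_i)$. ∎

The inner loop must have a cost in which $S_i$ is added to the accelerated iteration count.

**Proposition 4.** *Let $Y\ge\chi$, $\beta=\sqrt{\chi/Y}$ and $0<\eta\le1/2$. Let $\hat x$ minimize $G=G(\cdot\,;c,\mu,Y)$. Suppose that $y_0\in\Omega$ satisfies*
$$S\equiv\nabla G(y_0)^T(y_0-\hat x)/\mu\le\bar S,$$
*where $\bar S\ge1$ is known. Then a point at which the decrement of $G$ is at most $\eta$ is found in*
$$O\Big(S+\beta^{-1}\log^2\frac{2\bar S}{\beta\eta}\Big)$$
*steps of Proposition 2, all applied to functions whose Hessian is $K/\mu$, with $K$ as in (2).*

**Proof.** Dividing $f$, $c$, $\chi$ and $Y$ by $\mu$, we may take $\mu=1$. Put $\Psi=f+F$ and
$$\zeta=\frac{\beta^3\eta^2}{24},\qquad N=\Big\lceil\frac2\beta\log\frac{6\bar S}{\beta^2\eta^2}\Big\rceil,\qquad z_0=c+Yr(y_0).$$
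For $j=0,\dots,N-1$, define
$$\Phi_j(y)=\Psi(y)-(1-\beta)\nabla\Psi(y_j)^Ty+\beta\big((1-\beta)z_j+\beta c\big)^Tr(y)+\tfrac\chi2\|r(y)\|^2.$$
Its Hessian is (2). Starting from $y_j$, use Proposition 2 to find $y_{j+1}$ at which the decrement of $\Phi_j$ is at most $\zeta$. Then set
$$z_{j+1}=(1-\beta)z_j+\beta\big(c+Yr(y_{j+1})\big).$$

*Convergence.* Let $D(y,x)=\Psi(y)-\Psi(x)-\nabla\Psi(x)^T(y-x)$, and set
$$p_j=\nabla\Psi(y_j)-\nabla\Psi(\hat x),\qquad \tilde r_j=r(y_j)-r(\hat x),\qquad \tilde z_j=z_j-c-Yr(\hat x),$$
$$E_j=D(\hat x,y_j)+\frac{\|\tilde z_j\|^2}{2Y},\qquad W_j=\beta D(y_j,\hat x)+\frac\chi2\|\tilde r_j\|^2.$$
Since $\tilde z_0=Y\tilde r_0$, we have $E_0+W_0\le S$. The optimality of $\hat x$ and the relation $\chi=\beta^2Y$ give
$$\nabla\Phi_j(y_{j+1})=p_{j+1}-(1-\beta)p_j+\beta B\tilde z_{j+1},\qquad \tilde z_{j+1}=(1-\beta)\tilde z_j+\beta Y\tilde r_{j+1}. \tag{10}$$
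We multiply the first equation by $(y_{j+1}-\hat x)^T$ and use the identities
$$p_{j+1}^T(y_{j+1}-\hat x)=D(\hat x,y_{j+1})+D(y_{j+1},\hat x),$$
$$p_j^T(y_{j+1}-\hat x)=D(\hat x,y_j)+D(y_{j+1},\hat x)-D(y_{j+1},y_j),$$
$$\beta\,\tilde z_{j+1}^T\tilde r_{j+1}=\frac{\|\tilde z_{j+1}\|^2-(1-\beta)^2\|\tilde z_j\|^2}{2Y}+\frac\chi2\|\tilde r_{j+1}\|^2.$$
The result is
$$E_{j+1}+W_{j+1}-(1-\beta)E_j\le\nabla\Phi_j(y_{j+1})^T(y_{j+1}-\hat x)\le\zeta t,$$
where $t=\|y_{j+1}-\hat x\|_{\nabla^2\Phi_j(y_{j+1})}$. By F1,
$$\omega(t)\le D(\hat x,y_{j+1})+\tfrac\chi2\|\tilde r_{j+1}\|^2\le E_{j+1}+W_{j+1}.$$
Using $t\le1+2\omega(t)$ and $2\zeta\le\beta/2$, we get
$$E_{j+1}+W_{j+1}\le(1-\beta/2)E_j+2\zeta. \tag{11}$$
Therefore
$$G(y_N)-G(\hat x)=D(y_N,\hat x)+\frac Y2\|\tilde r_N\|^2\le\frac{W_N}{\beta^2}\le\frac{(1-\beta/2)^N\bar S+4\zeta/\beta}{\beta^2}\le\frac{\eta^2}3\le\omega(\eta).$$
By F2, the decrement of $G$ at $y_N$ is at most $\eta$.

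*Cost.* Summing (11) gives
$$E_N+\sum_{j<N}\Big(\frac\beta2E_j+W_{j+1}\Big)\le S+2N\zeta. \tag{12}$$
Up to an additive constant,
$$\Phi_j(y)=\beta D(y,\hat x)+(1-\beta)D(y,y_j)+\beta(1-\beta)\tilde z_j^TB^T(y-\hat x)+\tfrac\chi2\|B^T(y-\hat x)\|^2.$$
Put $a_j=\beta\tilde z_j^T\tilde r_j$, so that $|a_j|\le E_j+W_j$. By (10),
$$\beta(1-\beta)\tilde z_j^T\tilde r_{j+1}=a_{j+1}-\chi\|\tilde r_{j+1}\|^2\ge a_{j+1}-2W_{j+1}.$$
Hence
$$\Phi_j(y_j)-\Phi_j(y_{j+1})\le W_j+W_{j+1}+(1-\beta)a_j-a_{j+1}.$$
The terms containing $a_j$ add up to $a_0-a_N-\beta\sum_{j<N}a_j$. By (12), the sum of all these differences is $O(S+N\zeta)$.

By F2, $\Phi_j(y_{j+1})-\min\Phi_j\le1$. Thus
$$\sum_{j<N}\big(\Phi_j(y_j)-\min\Phi_j\big)=O(S+N).$$
Proposition 2 bounds the total number of steps by $O(S+N\log(1/\zeta))$. ∎

**Theorem 2.** *Under C1–C3, an $\varepsilon$-minimizer of (3) can be computed, factorizing only matrices (2), within either of the following bounds:*

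*(a) $O\big((\sqrt\nu+(\nu\kappa)^{1/3}+\sqrt\kappa)\,\ell^2L\big)$ factorizations and solves;*

*(b) $O(\sqrt\nu\,\ell L)$ factorizations and $O\big((\sqrt\nu+\nu^{1/4}\sqrt\kappa)\,\ell L\big)$ solves.*

**Proof.** If $\kappa<2\sqrt\nu$, both parts follow from Theorem 1. Let $\kappa\ge2\sqrt\nu$.

For every $\tau\in[1/\kappa,1/2]$, the logarithms of $1/\eta$ and $1/\beta$ are $O(\ell)$. By Proposition 3, $I=O(L/\tau)$ outer iterations suffice.

Part (a). Carry out step 2 by Proposition 4, with $y_0=x_i$ and $\bar S=3\nu$. Since $\beta^{-1}=\sqrt{\tau\kappa}$, the total number of steps is
$$O\Big(\sum_{i<I}S_i+I\sqrt{\tau\kappa}\,\ell^2\Big)=O\Big(\big(\nu\tau+\sqrt{\kappa/\tau}\,\ell^2\big)L\Big).$$
Take $\tau=\min\{1/2,(\kappa/\nu^2)^{1/3}\}$, which is at least $1/\kappa$. Then
$$\nu\tau\le(\nu\kappa)^{1/3},\qquad \sqrt{\kappa/\tau}\le\max\{\sqrt{2\kappa},(\nu\kappa)^{1/3}\}.$$

Part (b). Take $\tau=1/(2\sqrt\nu)$ and apply Proposition 2 directly to $G_{i+1}/\mu_{i+1}$. The preconditioner is $K/\mu_{i+1}$, with $m=\tau\kappa$. There are $O(\sum_{i<I}S_i+I\ell)=O(\sqrt\nu\,\ell L)$ steps. Each uses one factorization and $O(\sqrt\kappa\,\nu^{-1/4})$ solves. ∎

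## 5. Equality constraints, preconditioning and a lower bound

We return to problem (1). Let $f^*$ be its optimal value, and define
$$q(\lambda)=\min_{x\in\overline\Omega}\big(f(x)+\lambda^Tr(x)\big),\qquad \Lambda^*=\{\lambda:q(\lambda)=f^*\}.$$

**Theorem 3.** *Assume C1, C2 and $Q\succeq0$. Suppose that (1) is feasible and that $\Lambda^*$ contains a vector of norm at most $R$, where $R>0$.*

*(a) If $T=\max\{2\chi,R^2/\varepsilon\}$, every $\varepsilon$-minimizer of (3) satisfies*
$$|f(x)-f^*|\le3\varepsilon,\qquad \|r(x)\|\le3\varepsilon/R.$$
*Thus Theorems 1 and 2 apply with $\kappa=\max\{2,R^2/(\chi\varepsilon)\}$.*

*(b) Suppose also that, for some $a>0$,*
$$f^*-q(\lambda)\ge\operatorname{dist}(\lambda,\Lambda^*)^2/(2a)\quad\text{whenever }\operatorname{dist}(\lambda,\Lambda^*)\le R.$$
*Set $T=\max\{2\chi,16a\}$. Then $j+1$ applications of Theorem 1 or 2, with $\kappa=T/\chi$, give a point with*
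$$|f(x)-f^*|\le\frac{4R^2}{2^jT},\qquad \|r(x)\|\le\frac{2R}{2^jT}.$$
*In each application, $L$ is at most $O(j)$ plus a constant depending on the data.*

**Proof.** Every $x\in\overline\Omega$ satisfies $f(x)\ge f^*-R\|r(x)\|$.

Part (a). We have $f(x)+\frac T2\|r(x)\|^2\le f^*+\varepsilon$. Hence $\frac T2\|r(x)\|^2-R\|r(x)\|\le\varepsilon$, which gives $\|r(x)\|\le(1+\sqrt3)\varepsilon/R$. The bound on $f$ follows.

Part (b). Set $\lambda_0=0$ and $R_j=2^{-j}R$, and assume $\operatorname{dist}(\lambda_j,\Lambda^*)\le R_j$. Solve (3), with $f+\lambda_j^Tr$ in place of $f$, to accuracy $\varepsilon_j=R_j^2/(32T)$. Call the result $x$, and put $\lambda_{j+1}=\lambda_j+Tr(x)$.

The exact update $\bar\lambda$ maximizes $q(\lambda)-\|\lambda-\lambda_j\|^2/(2T)$, and it is no farther from $\Lambda^*$ than $\lambda_j$ [18]. Comparison with the nearest point of $\Lambda^*$ gives
$$f^*-q(\bar\lambda)+\|\bar\lambda-\lambda_j\|^2/(2T)\le R_j^2/(2T).$$
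Thus $\|\bar\lambda-\lambda_j\|\le R_j$ and $\operatorname{dist}(\bar\lambda,\Lambda^*)\le R_j/4$.

The quadratic penalty gives $\|\lambda_{j+1}-\bar\lambda\|\le\sqrt{2T\varepsilon_j}=R_j/4$. Consequently,
$$\operatorname{dist}(\lambda_{j+1},\Lambda^*)\le R_{j+1},\qquad \|r(x)\|\le\frac{5R_j}{4T},\qquad \|\lambda_j\|\le\frac{5R}2.$$
Finally, $f(x)\le f^*+\varepsilon_j-\lambda_j^Tr(x)$, which proves the bound on $f$. The multipliers are bounded, so $V$ is bounded uniformly in $j$. ∎

For polyhedral $\Omega$, the function $q$ is concave and piecewise quadratic, and the growth condition in (b) holds for some $a$ by [13].

The next result shows that the separation of the two counts also holds outside augmented Lagrangian methods.

**Theorem 4.** *Assume C1 and C2. Let $P$ be any convex quadratic function, with Hessian $H$, and let $M\succeq0$ satisfy $M\preceq H\preceq\kappa M$, with $\kappa\ge2$. An $\varepsilon$-minimizer of $P$ on $\overline\Omega$ can be found with*
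$$O\big((\sqrt\nu+(\nu\kappa)^{1/3}+\sqrt\kappa)\,\ell^2L\big)$$
*solves with matrices $M+\mu\nabla^2F(x)$. The numbers of products with $H$ and $M$, and of evaluations of the derivatives of $F$, obey the same bound.*

**Proof.** Increasing $\kappa$ if necessary, assume $\kappa\ge2\sqrt\nu$. Write $P$ in the form (3) with
$$Q=M,\qquad b=0,\qquad \chi=1,\qquad T=\kappa,\qquad BB^T=(H-M)/\kappa.$$
The method of Theorem 2(a) uses the multipliers only through $Bc$ and $Bz$. These are updated by products with $BB^T$, so $B$ need not be formed.

Since $0\preceq BB^T\preceq M$,
$$M+\mu\nabla^2F(x)\preceq K\preceq2\big(M+\mu\nabla^2F(x)\big).$$
Every step can therefore be carried out by Proposition 2 with $m=2$. ∎

For the lower bound, we adapt the Krylov argument of [14] to rational functions. Let $\mathcal K_0$ be spanned by $x_0$, $\nabla f(x_0)$ and $Bb$. At stage $k$, a method chooses $y\in\mathcal K_k\cap\Omega$ and $\mu>0$. The space $\mathcal K_{k+1}$ is spanned by $\mathcal K_k$, by $\nabla F(y)$, and by the images of $\mathcal K_k$ under
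$$Q,\qquad BB^T,\qquad \nabla^2F(y),\qquad (Q+\mu\nabla^2F(y)+\chi BB^T)^{-1}.$$
The methods of Theorems 1 and 2 use $O(1)$ such stages per solve.

**Theorem 5.** *For every $\kappa\ge36$ and $N\ge1$, there is an instance of (3), with $\nu=1$ and in some finite dimension, such that for all choices of the stages and all $x\in\mathcal K_N\cap\Omega$,*
$$P(x)-P^*\ge\tfrac12\,e^{-12(2N+1)/\sqrt\kappa}\,\big(P(x_0)-P^*\big).$$

**Proof.** Take
$$\Omega=\{\|x\|<2\},\qquad F(x)=-\log(4-\|x\|^2),\qquad f(x)=\tfrac12\|x\|^2-u^Tx,$$
with $\|u\|=1$, $b=0$, $\chi=1$ and $BB^T=\operatorname{diag}(t_i)$, where $t_i\in[0,1]$. Then $x_0=0$, and the minimizer of $P$ has components $u_i/(1+\kappa t_i)$.

We have $\nabla F(y)=\gamma y$ and $\nabla^2F(y)=\gamma I+\gamma^2yy^T$ for some $\gamma>0$. By induction and the Sherman–Morrison formula, every $x\in\mathcal K_N$ has components
$$x_i=u_i\,\frac{p(t_i)}{\Pi(t_i)},\qquad \deg p\le2N,\qquad \Pi(t)=\prod_{k=1}^N(1+s_kt),\qquad s_k\in[0,1].$$
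Put $Z(t)=1-(1+\kappa t)p(t)/\Pi(t)$. Then
$$P(x)-P^*=\frac12\sum_i\frac{u_i^2}{1+\kappa t_i}Z(t_i)^2.$$
The function $Z$ satisfies $Z(-1/\kappa)=1$. It has at most $2N+1$ poles on the Riemann sphere, all in $[-\infty,-1]$.

The map $t(w)=-(1-w)^2/(4w)$ sends the unit disc conformally onto the complement of $[0,1]$. The poles of $Z$ correspond to points $w_k\in[0,1/5]$. The point $-1/\kappa$ corresponds to some $w_0\in[1-2/\sqrt\kappa,1)$. Therefore
$$\frac{w_0-w_k}{1-w_kw_0}\ge1-\frac3{\sqrt\kappa}\ge e^{-6/\sqrt\kappa}.$$
The function
$$Z(t(w))\prod_k\frac{w-w_k}{1-w_kw}$$
is analytic on the closed disc and has modulus $|Z(t(w))|$ on the circle. Let $\sigma$ be the image under $t$ of the Poisson measure at $w_0$. Subharmonicity of the squared modulus gives
$$\int_0^1Z^2\,d\sigma\ge e^{-12(2N+1)/\sqrt\kappa}.$$

Consider all functions $\tilde p/\Pi$ with $\deg\tilde p\le2N+1$ and $\Pi$ as above, normalized in $L^2(\sigma)$. They form a compact subset of $C[0,1]$. Hence there is a finitely supported probability measure $\sigma'$ on $[0,1]$ such that $\int Z^2d\sigma'\ge\frac12\int Z^2d\sigma$ for all of them.

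Take the $t_i$ to be the atoms of $\sigma'$, and choose $u_i^2/(1+\kappa t_i)$ proportional to their weights. The ratio of the gaps at $x$ and $x_0$ is then $\int Z^2d\sigma'$, which proves the claim. ∎

## 6. Conclusions

For the convex problems considered here, the interior-point iteration count and the count of Hestenes iterations need not be multiplied. With a damped and slightly shrunk multiplier update, one Hestenes iteration per Newton step gives linear convergence on (3) for every fixed penalty $\chi\le T/2$. The usual order $\sqrt\nu$ is retained as long as $\kappa=O(\sqrt\nu)$.

The accelerated bound equals $\sqrt\nu+\sqrt\kappa$, up to logarithms, when $\kappa\le\sqrt\nu$ or $\kappa\ge\nu^2$. In the second range it is optimal up to logarithms in the model of Theorem 5. We do not know whether the term $(\nu\kappa)^{1/3}$ is needed between these ranges. Nonconvex state equations, finite precision and numerical performance are not covered by this analysis.
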